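# Synthesizing Padding, Timeouts and Buckets for Guaranteeing Perfect Timed Opacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time at which a program answers can reveal its secrets. Common countermeasures pad the answer to a minimal time, abort at a timeout, or round the time up to a bucket. We ask whether a countermeasure and the internal delays of a program can be tuned so that the observed time is statistically independent of the secret. We consider almost surely terminating recursive probabilistic programs with finite data, whose control flow does not read the clock. Their delays are affine in any number of parameters, plus uniform jitter of a common width.

For padding, and for timeouts, the secure valuations form a computable finite union of polyhedra. For the two together, and for bucketing, it is undecidable whether some secure valuation satisfies given linear constraints, even without recursion or jitter. We classify all countermeasures that hold back the answer on time windows delimited by finitely many thresholds. The classification covers real parameters and, for jitter-free programs, integer and rational parameters.

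## 1 Introduction

An attacker who measures the execution time of a program may learn whether it performed some secret behavior. André and Sun [AS19] formalized the absence of such a leak as *timed opacity*, and proposed to obtain it by synthesizing timing parameters, such as the durations of `sleep` statements. They suggest two repairs for a leaky program: a parallel `Wait()` enforcing a minimal execution time, and an exception enforcing a maximal one. They also leave probabilities as future work. Probabilities matter because a duration that is possible with and without the secret may be far more likely in one case.

We address the following problem: given a probabilistic program with timing parameters, a private location and a countermeasure, synthesize the parameters and the settings of the countermeasure for which the observed time is independent of whether the private location was visited. We call this property *perfect timed opacity*.

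Our programs are sequential, have finite data and unbounded recursion, terminate almost surely, and do not read the clock. Each step takes a time affine in the parameters, plus uniform jitter of a common width, following the instruction timings of [AS19]. The table summarizes the results, where $T$ is the execution time.

| Countermeasure | What the attacker sees | Secure valuations |
|---|---|---|
| none | $T$ | computable finite union of polyhedra |
| padding | $\max(T,w)$ | computable finite union of polyhedra |
| timeout | $T$ if $T\le w$, else an abort | computable finite union of polyhedra |
| padding and timeout | $\max(T,w_1)$ if $T\le w_2$, else an abort | emptiness undecidable |
| fixed deadline | whether $T\le w$ | emptiness undecidable |
| bucketing | $q\lceil T/q\rceil$ | emptiness undecidable |

Emptiness is always relative to given linear constraints on the parameters and settings. The undecidability results hold for finite-state programs without jitter, over the integers and over the rationals.

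Thus each repair of [AS19] admits exact synthesis, but their combination does not. More generally, we classify all countermeasures with finitely many thresholds (Corollary 1). Apart from the timeout and the countermeasure that aborts every run, the decidable ones are exactly those that leave late answers untouched. This holds over the reals and, for jitter-free programs, over the integers and rationals.

The main positive step concerns padding, under which two infinite distributions must agree from some point on. We show that their difference is then one of finitely many symbolic measures, computable in advance. The main negative step concerns bucketing, where two loops with equal exit probabilities cancel each other so as to define multiplication.

**Outline.** Section 2 discusses related works, Section 3 defines programs, and Section 4 states the problems. Section 5 proves undecidability, Section 6 gives the synthesis procedures, and Section 7 concludes.

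## 2 Related works

Opacity of timed automata is undecidable when the attacker observes timed traces [Cas09]. Against an attacker who observes only the execution time, it is decidable [AS19, ALMS22] and co-NEXPTIME-complete [DL26]. With integer parameters and one clock, the existence of a fully opaque valuation is undecidable in general and decidable for one parameter [AAL24]. These works compare *sets* of durations. We compare distributions, using the independence notion of probabilistic opacity (see [BMS15]), and we allow recursion and countermeasures.

The closest positive results concern fixed delays. Kiefer *et al.* [KMO+13] decide distribution equivalence of finite probabilistic reward automata through generating functions, and apply it to timing attacks. Balaji *et al.* [BCN+23] give algorithms deciding whether an algebraic power series is zero, or has finite support. These two questions underlie our problems for a single valuation. We need to answer them for all valuations at once. We use the polynomial equations for probabilistic pushdown automata of [EKM06, EY09].

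Agat [Aga00] removes timing leaks by program transformation, and Di Pierro *et al.* [DHW08] give a probabilistic version. Bucketing is analyzed in [KD09], release times that double appear in [AZM10], and [TCT19] optimizes mitigation policies over finitely many secrets. These works bound or reduce leakage. They do not compute the set of leak-free timings of a program with unbounded loops.

Proposition 2 below resembles theorems on polynomials with few terms [FMZ18]. Our proof does not use them and relies instead on the summability of probabilities. Defining squares through the least common multiple of $a$ and $a+1$ is an idea of J. Robinson [Rob49].

## 3 Preliminaries

### 3.1 Programs

We assume a finite set of *parameters*, one of which is the jitter width $\epsilon$. A *valuation* $v$ gives each parameter a non-negative real value, with $v(\epsilon)>0$. A *term* is an affine function of the parameters with rational coefficients. A *polyhedron* is defined by finitely many strict or non-strict linear inequalities with rational coefficients. A set is *polyhedral* if it is a finite union of polyhedra.

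**Definition 1 (program).** A program has finitely many locations, including an initial one and a private one $\ell_{priv}$, a finite stack alphabet with an initial symbol, and $m$ edges. An edge $e$ rewrites a location and a top stack symbol $(\ell,Z)$ into a location and a word of at most two stack symbols. It carries a rational probability $\pi_e>0$, a term $d_e$ and a number $n_e\in\mathbb N$. The probabilities of the edges leaving each pair $(\ell,Z)$ sum to 1.

A run starts in the initial location with the initial symbol, and terminates when the stack is empty. It is *private* if it visits $\ell_{priv}$, and *public* otherwise. We assume throughout that the program terminates almost surely, and that both kinds of runs have positive probability.

A valuation is *admissible* if $d_e(v)\ge0$ for all $e$. Each traversal of $e$ then lasts $d_e(v)$ plus $n_e$ fresh independent variables, uniform in $[0,v(\epsilon)]$. In the timing model of [AS19], an ordinary instruction has $(d_e,n_e)=(0,1)$, and `sleep(p)` has $(d_e,n_e)=(p,1)$. A program is *jitter-free* if all $n_e$ are 0, and *finite-state* if no edge increases the stack height.

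Let $T$ be the duration of the run. We define
$$\mu_v(B)=\Pr[T\in B\mid\text{private}]-\Pr[T\in B\mid\text{public}],\qquad \Phi_v(\tau)=\mu_v([0,\tau]).$$
The signed measure $\mu_v$ has total mass 0. It *vanishes on* an interval if it is 0 on all Borel subsets of that interval.

### 3.2 Classical tools

*Dickson's lemma* states that every subset of $\mathbb N^m$ has finitely many minimal elements for the componentwise order. Equivalently, every infinite sequence in $\mathbb N^m$ has indices $i<i'$ with $k_i\le k_{i'}$.

*Tarski's theorem* states that the first-order theory of $(\mathbb R,+,\times,<)$ is decidable and has effective quantifier elimination [BPR06]. The sets it defines are called *semialgebraic*.

A *square system* is a finite set of constraints of the forms $x=1$, $x+y=z$ and $y=a(a+1)$, whose variables range over the positive integers.

**Lemma 1.** *Solvability of square systems is undecidable.*

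*Proof.* It is undecidable whether two non-zero polynomials with coefficients in $\mathbb N$ agree at some tuple of positive integers [Mat93]. Introduce a variable for each subterm, and eliminate products using $(x+y)(x+y+1)=x(x+1)+y(y+1)+2xy$. ∎

## 4 Perfect timed-opacity problems

### 4.1 Countermeasures

**Definition 2 (policies).** A *threshold policy* is a word of length $r+1$ over $\{\mathsf V,\mathsf H\}$ without two consecutive letters $\mathsf V$. Its *setting* is a tuple of thresholds $0\le w_1<\dots<w_r$, and its letters label the windows
$$[0,w_1],\ (w_1,w_2],\ \dots,\ (w_r,\infty).$$
The attacker learns the window containing $T$. If this window is *visible* ($\mathsf V$), the attacker also learns $T$. If it is *held* ($\mathsf H$), the attacker learns nothing more.

A *bucketing policy* is given by an infinite set $S\subseteq\mathbb N$. Its setting is a number $q>0$, and the attacker learns the least element of $qS$ that is at least $T$.

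A held window delays the answer until the window ends. A held last window aborts the program. So $\mathsf V$ is the absence of a countermeasure, $\mathsf{HV}$ is padding, $\mathsf{VH}$ is a timeout, $\mathsf{HVH}$ is both, and $\mathsf{HH}$ is a fixed deadline. Ordinary bucketing is $S=\mathbb N$, and doubling release times are $S=\{1,2,4,\dots\}$.

**Definition 3 (perfect timed opacity).** An admissible valuation and a setting are *secure* if the attacker's observation has the same distribution on private runs and on public runs.

For a threshold policy, let $\mathit{Obs}$ be the union of the visible windows and the set of thresholds. For a bucketing policy, let $\mathit{Obs}=qS$.

**Lemma 2.** *An admissible valuation $v$ and a setting are secure iff $\Phi_v(\tau)=0$ for all $\tau\in\mathit{Obs}$.*

*Proof.* The events $T\le\tau$, for $\tau\in\mathit{Obs}$, generate the σ-algebra of the observation and are closed under finite intersection. Two probability measures that agree on these events therefore agree on that σ-algebra. ∎

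**Example 1.** Let $\mathit{loop}(p)$ sleep $p$ time units for as long as a fair coin shows heads, without jitter. Private runs execute $\mathit{loop}(p)$. Public runs sleep $a$ and stop with probability $3/4$; otherwise they sleep $b$ and execute $\mathit{loop}(p')$.

Assume $p>0$. The execution time is unbounded, so no padding makes it constant. The two tails coincide exactly when $p'=p$ and $b=2p$. In that case $\mu_v=\frac12\delta_0+\frac14\delta_p-\frac34\delta_a$, where $\delta_x$ is the unit mass at $x$. Hence padding to $w$ is secure iff $p'=p$, $b=2p$ and $w\ge\max(p,a)$.

### 4.2 Computation problems

Both problems are defined for a fixed policy.

> **Perfect-opacity Synthesis Problem**
> INPUT: A program.
> PROBLEM: Compute the set of secure valuations and settings.

> **Perfect-opacity Emptiness Problem**
> INPUT: A program and a polyhedron $C$ over the parameters and the setting.
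> PROBLEM: Is the set of secure points of $C$ empty?

The polyhedron $C$ expresses design constraints, such as a lower bound on a timeout. Emptiness has an integer, a rational and a real version, according to the points of $C$ that are allowed.

## 5 Undecidability

### 5.1 Gadgets

Let $\alpha,\beta,b_1,\dots,b_s$ be terms, and let $\rho\in(0,1)$ be rational. The *gadget* $D(\alpha,\beta;b_1,\dots,b_s)$ with *ratio* $\rho$ sleeps $\alpha$ in a private run and $\beta$ in a public run. It then executes $s$ loops in sequence. Loop $i$ sleeps $b_i$ exactly $N_i$ times, where the $N_i$ are independent and $\Pr[N_i=k]=(1-\rho)\rho^k$. The ratio is $1/2$ unless stated otherwise.

The time $L=\sum_iN_ib_i$ spent in the loops takes exactly the values in $\langle b_1,\dots,b_s\rangle=\mathbb Nb_1+\dots+\mathbb Nb_s$. The *function* of the gadget is
$$\tau\mapsto\Pr[\alpha+L\le\tau]-\Pr[\beta+L\le\tau].$$
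When $\alpha\le\beta$, it is non-negative and equals
$$\Pr[\tau-\beta<L\le\tau-\alpha].\tag{1}$$

From a finite list of gadgets we build a finite-state, jitter-free program. It tosses a fair coin to decide whether to visit $\ell_{priv}$, and then runs a gadget chosen uniformly at random. Its function $\Phi_v$ is the average of the functions of the gadgets.

### 5.2 Threshold policies

**Theorem 1.** *Fix a threshold policy that ends in $\mathsf H$ and is neither $\mathsf H$ nor $\mathsf{VH}$. Its emptiness problem is undecidable over the integers, the rationals and the reals, even for finite-state jitter-free programs.*

*Proof.* Take a square system with variables $x_1,\dots,x_n$. We use them as parameters, along with a parameter $Y$, and write $W=Y+2$. Let $i_0=1$ if the policy starts with $\mathsf H$, and $i_0=2$ otherwise. By hypothesis $i_0\le r$. The polyhedron $C$ consists of the linear constraints of the system, the inequalities $1\le x_j\le Y/6$, and the equation $w_{i_0}=W$.

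For $\alpha\le\beta$, the gadget $D(W-\beta,W-\alpha;b_1,\dots,b_s)$ has the non-negative function
$$\Pr[\alpha<L-(\tau-W)\le\beta].$$
This function is zero at $\tau=W$ iff $\langle b_1,\dots,b_s\rangle\cap(\alpha,\beta]=\emptyset$. We include one such gadget for the condition
$$\langle1,x_1,\dots,x_n\rangle\cap(Y+\tfrac18,\,Y+\tfrac78]=\emptyset.\tag{2}$$
For each constraint $y=a(a+1)$, we include three more, for the conditions
$$\langle b\rangle\cap(y+\tfrac12,\,y+b-\tfrac12]=\emptyset\quad\text{with } b=a \text{ and with } b=a+1,\tag{3}$$
$$\langle a,a+1\rangle\cap(y-2a-\tfrac32,\,y-2a-\tfrac12]=\emptyset.\tag{4}$$
On $C$, every gadget begins with a sleep of at least 1.

The largest integer outside $\langle a,a+1\rangle$ is $a(a+1)-2a-1$. Hence, for positive integers,
$$y=a(a+1)\iff a\mid y,\quad a+1\mid y,\quad y-2a-1\notin\langle a,a+1\rangle.\tag{5}$$

*From a solution to a secure point.* Take a solution and $Y=6\max_jx_j$. By (5), conditions (2)–(4) hold. All elements of the monoids involved are integers, so the conditions still hold when the intervals are shifted right by less than $1/8$. Thus $\Phi_v$ is zero on $[0,1)\cup[W,W+\frac18)$.

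Choose $w_i=W+(i-i_0)/(8r)$ for $i\ge i_0$, and $w_1=1/2$ if $i_0=2$. Window number $i_0$ and the last window are held, so $\mathit{Obs}\subseteq[0,1)\cup[W,W+\frac18)$. The point is therefore secure.

*From a secure point to a solution.* Take a secure real point of $C$. Then $\Phi_v(W)=0$. Since all gadget functions are non-negative, (2)–(4) hold.

Let $M=\langle1,x_1,\dots,x_n\rangle$. As $M+1\subseteq M$, condition (2) confines all elements of $M\cap[0,Y]$ to one arc of length $1/4$ modulo 1, and this arc contains 0. Write $\bar\sigma$ for the integer nearest to $\sigma\in M\cap[0,Y]$. All the errors $\sigma-\bar\sigma$ lie in one interval of length $1/4$ containing 0. Consequently, rounding is additive on elements of $M$ whose sum is at most $Y$. The positive integers $\bar x_j$ thus satisfy the linear constraints of the system.

Now consider a constraint $y=a(a+1)$. We have $x_j\le\frac54\bar x_j$ and $\bar x_j\le\frac54x_j$. So if a sum of rounded generators of $M$ is at most $\bar y+\bar a+1$, the corresponding sum of generators is at most $2(y+a+1)\le Y$. Additivity therefore applies to all the sums below.

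- Let $b\in\{a,a+1\}$ and suppose $\bar b\nmid\bar y$. Then $\bar y+1\le k\bar b\le\bar y+\bar b-1$ for some $k\in\mathbb N$. Hence $y+\frac34\le kb\le y+b-\frac34$, contradicting (3).
- Suppose $k\bar a+l(\bar a+1)+2\bar a+1=\bar y$ with $k,l\in\mathbb N$. Then $|ka+l(a+1)+2a+1-y|\le\frac14$, contradicting (4).

By (5), $\bar y=\bar a(\bar a+1)$. So the $\bar x_j$ solve the system.

Lemma 1 gives the rational and real cases. For the integer case, multiply all durations by $8r$ and require $w_{i_0}=8rW$ instead. The thresholds chosen above then become integers. ∎

### 5.3 Bucketing

The previous proof bounds $y$ from above by using a gap in a monoid. Bucketing tests $\Phi_v$ at arbitrarily large times, where such gaps have disappeared. We obtain the upper bound from a cancellation between two gadgets instead.

**Theorem 2.** *For every bucketing policy, the emptiness problem is undecidable over the integers and over the rationals, even for finite-state jitter-free programs.*

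*Proof.* Take a square system with variables $x_j$ and non-linear constraints $y_i=a_i(a_i+1)$. The parameters are the $x_j$ and a parameter $P$. The polyhedron $C$ consists of the linear constraints of the system and the inequalities $x_j\ge1$, $P\ge1$ and $P\ge4a_i+2$. We use two kinds of gadgets.

- *Divisibility gadgets.* For each pair $(b,x)$ among $(1,x_j)$, $(a_i,y_i)$, $(a_i+1,y_i)$ and $(2a_i+1,P)$, we take $D(\frac12,b;\,b,x,P)$.
- *Square gadgets.* For each $i$, put $p_i=a_i$, $g_i=a_i+1$ and $p'_i=p_i+g_i$. We take $D(g_i,g_i+1;\,p_i,p_i')$ and $D(y_i+1,y_i;\,p_i,p'_i)$. Both have ratio $\rho_i$, the inverse of the $i$-th prime. Let $\Psi_i$ be the sum of their two functions.

*Computing $\Psi_i$.* We drop the index $i$. Assume that $a$ is a positive integer and that $y=(h+1)g$ with $h\in\mathbb N$. Assume also that $N=\lfloor\tau\rfloor$ is a multiple of $p$ and of $p'$. All durations in the two gadgets are integers, so
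$$\Psi(\tau)=\Pr[L=N-g]-\Pr[L=N-y].$$
Call $(k,l)\in\mathbb Z^2$ a *hit* if $g+kp+lp'=N$, and give it the weight $(1-\rho)^2\rho^{k+l}$. The first probability is the total weight of the hits with $k,l\ge0$.

We have $y=g-hp+hp'$, and translation by $(-h,h)$ preserves weights. So the second probability is the total weight of the hits with $k\ge-h$ and $l\ge h$. The common part of the two quadrants cancels, leaving two strips:
$$\frac{\Psi(\tau)}{(1-\rho)^2}=\sum_{\substack{\text{hits}\\k\ge0,\ 0\le l<h}}\rho^{k+l}\;-\sum_{\substack{\text{hits}\\-h\le k<0,\ l\ge h}}\rho^{k+l}.\tag{6}$$

Modulo $p$ we have $g+lp'\equiv(l+1)g$, and modulo $p'$ we have $g+kp\equiv(1-k)g$. Also, $g$ is coprime to $p$ and to $p'$. Thus a given $l$ belongs to a hit iff $p\mid l+1$, and a given $k$ belongs to a hit iff $p'\mid1-k$. This has two consequences.

(a) If $h+1=p$, both sums in (6) are empty, so $\Psi(\tau)=0$.

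(b) For all large $N$, $\Psi(\tau)=A\rho^{N/p}-B\rho^{N/p'}$, where $A,B\ge0$ do not depend on $N$. Moreover, $A=0$ iff $h+1\le p$.

*From a solution to a secure point.* Take a solution. Let $P=q$ be a large common multiple of all the numbers $b$, and let $\tau\in qS$. In a divisibility gadget, both $L$ and $\tau$ are multiples of $b$, so its function is zero at $\tau$ by (1). Each $\Psi_i(\tau)$ is zero by (a). The point is therefore secure.

*From a secure point to a solution.* Take a secure rational point of $C$. Consider a divisibility gadget, and let $u>0$ generate the group $b\mathbb Z+x\mathbb Z+P\mathbb Z$. Every large multiple $\sigma$ of $u$ can be written $kb+k'x+lP$ with $k,k',l\in\mathbb N$ and $k,k'<P/u$. Hence $\Pr[L=\sigma]\ge\kappa\,2^{-\sigma/P}$ for a constant $\kappa>0$. By (1), for large $\tau$ the function of the gadget is at least $\kappa\,2^{-\tau/P}$, unless
$$u\mathbb Z\cap(\tau-b,\,\tau-\tfrac12]=\emptyset.\tag{7}$$

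On the other hand, $|\Psi_i(\tau)|=O(\tau\,2^{-\tau/p'_i})$. This is negligible compared with $2^{-\tau/P}$, because $P\ge2p_i'$. The functions of the divisibility gadgets are non-negative, and $\Phi_v$ is zero on $qS$. So (7) holds for every divisibility gadget and all large $\tau\in qS$.

If $u\ne b$, then $u\le b/2\le b-\frac12$, which contradicts (7). Hence $u=b$. This means that $x$ is an integer multiple of $b$, and (7) then says that $\tau\in b\mathbb Z+[0,\frac12)$.

It follows that all $x_j$ are integers, and that $y_i=(h_i+1)g_i$ with $h_i\in\mathbb N$ and $p_i\mid h_i+1$. It also follows that, for large $\tau\in qS$, the divisibility gadgets contribute zero and $N=\lfloor\tau\rfloor$ is a multiple of every $p_i$ and $p'_i$. By (b),
$$\sum_i\big(A_i\rho_i^{N/p_i}-B_i\rho_i^{N/p'_i}\big)=0$$
for arbitrarily large $N$.

The bases $\rho_i^{1/p_i}$ and $\rho_i^{1/p'_i}$ are pairwise distinct, by unique factorization. If some coefficient were non-zero, the non-zero term with the largest base would dominate the sum. So every $A_i$ is zero, and $h_i+1\le p_i$. Since $p_i\mid h_i+1$, we get $h_i+1=p_i$, that is, $y_i=a_i(a_i+1)$. Lemma 1 concludes the proof. ∎

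## 6 Parameter synthesis for perfect opacity

We now treat the remaining threshold policies, for all programs of Definition 1. The method has three steps.

1. We encode the program by a series that does not depend on the valuation, and reduce security to conditions on a projection of this series.
2. We compute the least element of the support of the projection, as a function of the valuation.
3. We compute finitely many candidates for the projection, covering all valuations for which its support is finite.

### 6.1 Encoding the program

A *series* is a function $f:\mathbb N^m\to\mathbb R$ with $\|f\|=\sum_k|f(k)|<\infty$. We write $\hat f(z)=\sum_kf(k)z^k$ for $z\in(0,1]^m$. The series $\mathbf 1_k$ is 1 at $k$ and 0 elsewhere.

**Definition 4 (tame series).** A series $f$ is *tame* if we are given:

- an algorithm that, for each rational $\eta>0$, returns a finitely supported rational series $f^\eta$ with $\|f-f^\eta\|<\eta$;
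- a first-order formula over $(\mathbb R,+,\times,<)$ defining the graph of $\hat f$.

If $f$ is tame and $\gamma$ is a real algebraic number, then $f-\gamma\mathbf 1_k$ is tame.

The *count* of a terminating run is the vector $k\in\mathbb N^m$ recording how often it takes each edge. Define
$$c(k)=\Pr[\text{count}=k\mid\text{private}]-\Pr[\text{count}=k\mid\text{public}].$$

**Lemma 3.** *The series $c$ is tame, effectively in the program.*

*Proof.* Enumerate the terminating runs by length. Suppose the runs not yet listed have probability $\theta$, and the listed private runs and listed public runs each have probability at least $\lambda>0$. Conditioning on the listed runs then approximates $c$ within $4\theta/\lambda$. This bound tends to 0, by almost sure termination.

For the graph, record in the location whether $\ell_{priv}$ has been visited, using the same variable $z_e$ for both copies of an edge $e$. Let $X_{\ell Z\ell'}(z)$ be the total weight of the runs from $(\ell,Z)$ that empty the stack in $\ell'$, where edge $e$ has weight $\pi_ez_e$. These numbers form the least non-negative solution of the system
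$$X_{\ell Z\ell'}=\sum_{e:\,(\ell,Z)\to(\ell',\,\text{empty})}\!\!\pi_ez_e+\sum_{e:\,(\ell,Z)\to(\ell_1,Z_1)}\!\!\pi_ez_eX_{\ell_1Z_1\ell'}+\sum_{e:\,(\ell,Z)\to(\ell_1,Z_1Z_2)}\sum_{\ell_2}\pi_ez_eX_{\ell_1Z_1\ell_2}X_{\ell_2Z_2\ell'}$$
(see [EKM06, EY09]). They are therefore first-order definable functions of $z$. So are the total weights $X_{priv}(z)$ and $X_{pub}(z)$ of the private and public terminating runs. Finally,
$$\hat c(z)=\frac{X_{priv}(z)}{X_{priv}(1,\dots,1)}-\frac{X_{pub}(z)}{X_{pub}(1,\dots,1)}.\qquad∎$$

For an admissible $v$ and $k\in\mathbb Z^m$, let
$$\mathit{cost}_v(k)=\Big(\sum_ek_ed_e(v),\ \sum_ek_en_e\Big).$$
Costs are ordered lexicographically. Note that $k\le k'$ implies $\mathit{cost}_v(k)\le\mathit{cost}_v(k')$. The *projection* of a series $f$ is
$$f_v(d,j)=\sum_{k\in\mathbb N^m:\ \mathit{cost}_v(k)=(d,j)}f(k).$$
Only finitely many values $\sum_ek_ed_e(v)$ with $k\in\mathbb N^m$ lie in any bounded interval. Hence a non-zero projection has a least element in its support.

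For $t,s\in(0,1]$, let $z_v(t,s)$ be the point with coordinates $t^{d_e(v)}s^{n_e}$. Then $\hat f(z_v(t,s))=\sum_{d,j}f_v(d,j)\,t^ds^j$. If $(d,j)$ is the least element of the support of $f_v$, dominated convergence gives
$$\lim_{s\to0}\ \lim_{t\to0}\ t^{-d}s^{-j}\,\hat f(z_v(t,s))=f_v(d,j).\tag{8}$$

### 6.2 Removing the jitter

Let $U$ be the uniform law on $[0,\epsilon]$, where we now write $\epsilon$ for $v(\epsilon)$. By definition of durations,
$$\mu_v=\sum_{d,j}c_v(d,j)\ \delta_d*U^{*j}.\tag{9}$$

**Lemma 4.** *Let $v$ be admissible and $w\ge0$.*

1. *$\mu_v$ vanishes on $[0,w]$ iff every $(d,j)$ in the support of $c_v$ satisfies $(d,j)>(w,0)$.*
2. *$\mu_v$ vanishes on $(w,\infty)$ iff every $(d,j)$ in the support of $c_v$ satisfies $d+j\epsilon\le w$. In that case the support is finite.*

*Proof.* Both conditions are sufficient, by (9).

For necessity, first let $\xi$ be any finite signed measure on $\mathbb R$. The measure $U*\xi$ has the right-continuous density $\tau\mapsto\xi((\tau-\epsilon,\tau])/\epsilon$.

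- If $U*\xi$ vanishes on $(-\infty,w)$, summing the density at $\tau,\tau-\epsilon,\tau-2\epsilon,\dots$ gives $\xi((-\infty,\tau])=0$ for all $\tau<w$. So $\xi$ vanishes on $(-\infty,w)$.
- If $U*\xi$ vanishes on $(w,\infty)$, summing at $\tau,\tau+\epsilon,\tau+2\epsilon,\dots$ gives $\xi((\tau-\epsilon,\infty))=0$ for all $\tau\ge w$. So $\xi$ vanishes on $(w-\epsilon,\infty)$.

Both facts hold for every real $w$.

Now put $\nu_j=\sum_dc_v(d,j)\delta_d$ and $\xi_j=\sum_{i\ge j}\nu_i*U^{*(i-j)}$. Then $\xi_0=\mu_v$ and $\xi_j=\nu_j+U*\xi_{j+1}$. The first summand is purely atomic and the second has no atoms. So both vanish on any interval on which $\xi_j$ vanishes.

We conclude by induction on $j$. In case 1, $\nu_0$ vanishes on $[0,w]$, and $\nu_j$ vanishes on $[0,w)$ for $j\ge1$. In case 2, $\nu_j$ vanishes on $(w-j\epsilon,\infty)$ for all $j$. Finally, only finitely many costs satisfy $d+j\epsilon\le w$. ∎

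### 6.3 The earliest leak

**Proposition 1.** *Given a tame series $f$, one can compute a finite cover of the admissible valuations by polyhedra, each carrying one of two labels:*

- *"zero", in which case $f_v=0$ throughout the polyhedron;*
- *a vector $b\in\mathbb N^m$, in which case $\mathit{cost}_v(b)$ is the least element of the support of $f_v$ throughout the polyhedron.*

*In particular, the set of admissible $v$ with $f_v=0$ is polyhedral and computable.*

*Proof.* For a finite set $K\subseteq\mathbb Z^m$, let
$$A_K=\{v\text{ admissible}:\mathit{cost}_v(k)=(0,0)\text{ for all }k\in K\},$$
$$T_K=\{z\in(0,1]^m:z^k=1\text{ for all }k\in K\}.$$
Write $k\equiv k'$ if $k-k'$ lies in the rational span of $K$. In that case $\mathit{cost}_v(k)=\mathit{cost}_v(k')$ on $A_K$, and $z^k=z^{k'}$ on $T_K$. For a series $f'$, put $f'_K(k)=\sum_{k'\equiv k}f'(k')$. Fix an integer $M\ge\|f\|$.

A *certificate* for $K$ consists of a rational $\eta>0$ and a finite set $B\subseteq\mathbb N^m$ such that:

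(i) $|f^\eta_K(b)|>\eta$ for all $b\in B$;

(ii) $|\hat f(z)|\le M\sum_{b\in B}z^b$ for all $z\in T_K$.

Both conditions are decidable, the second by Tarski's theorem. The following procedure covers $A_K$, and we call it with $K=\emptyset$.

> **Algorithm 1:** $\mathsf{Earliest}(f,K)$
> 1. Enumerate pairs $(\eta,B)$ until one is a certificate for $K$.
> 2. Let $E$ be the union of $B$ and the support of $f^\eta$. Call $v\in A_K$ *generic* if any two elements of $E$ with equal cost under $v$ are equivalent for $\equiv$.
> 3. If $B=\emptyset$, label the generic valuations "zero". Otherwise, label each by an element of $B$ of least cost.
> 4. For all $k,k'\in E$ with $k\not\equiv k'$, call $\mathsf{Earliest}(f,K\cup\{k-k'\})$.

*Termination.* We show that a certificate exists. Let $B$ be the set of minimal elements of $\{k\in\mathbb N^m:f_K(k)\ne0\}$, which is finite by Dickson's lemma. On $T_K$, group the terms of $\hat f$ by equivalence class. Each class with a non-zero sum has a representative $k\ge b$ for some $b\in B$, and then $z^k\le z^b$. This proves (ii). Condition (i) holds as soon as $2\eta<|f_K(b)|$ for all $b\in B$.

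Each recursive call increases the rank of $K$, so the recursion has depth at most $m$.

*Correctness.* The non-generic valuations of $A_K$ are covered by step 4. The sets labeled in step 3 are Boolean combinations of linear constraints, so they can be split into polyhedra.

Let $v$ be generic and $b\in B$. By genericity, $f^\eta_v(\mathit{cost}_v(b))=f_K^\eta(b)$. This number is within $\eta$ of $f_v(\mathit{cost}_v(b))$. By (i), $\mathit{cost}_v(b)$ belongs to the support of $f_v$.

Conversely, suppose that the support of $f_v$ has a least element $(d,j)$ smaller than every $\mathit{cost}_v(b)$ with $b\in B$. This includes the case where $B=\emptyset$ and $f_v\neq0$. Apply (ii) at $z_v(t,s)\in T_K$, multiply by $t^{-d}s^{-j}$, and take the iterated limit of (8). The right-hand side tends to 0, so $f_v(d,j)=0$. This is a contradiction. ∎

### 6.4 The latest leak

The greatest element of the support is harder to find, since all later terms must cancel. The next lemma shows that, when the support is finite, the last surviving coefficient comes from a finite set independent of $v$. It therefore cannot arise solely from terms of small total mass.

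**Lemma 5.** *Given a tame series $f$, one can compute a finite set $\mathit{Top}(f)$ of pairs $(\gamma,k)$, with $\gamma$ real algebraic and $k\in\mathbb N^m$, that has the following property. If $v$ is admissible and $f_v$ is non-zero with finite support, then for some $(\gamma,k)\in\mathit{Top}(f)$ the greatest element of this support is $\mathit{cost}_v(k)$, and $f_v(\mathit{cost}_v(k))=\gamma$.*

*Proof.* By quantifier elimination, the graph of $\hat f$ is defined by sign conditions on a finite set $\mathcal Q$ of polynomials in $\mathbb Z[z,u]$. Let $\Delta$ bound their degrees and the sums of the absolute values of their coefficients. Let $\Gamma$ be the finite set of non-zero real roots of the non-zero integer polynomials whose degree and coefficients are bounded by $\Delta$ in absolute value. Choose a rational $\eta>0$ smaller than $|\gamma|$ for all $\gamma\in\Gamma$. We set
$$\mathit{Top}(f)=\Gamma\times\operatorname{supp}f^\eta.$$

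Fix $v$ as in the statement. Let $R$ be the ring of finite real linear combinations of monomials $t^ds^j$, with $d\ge0$ real and $j\in\mathbb N$. Order the monomials lexicographically by $(d,j)$. Leading terms multiply, so $R$ is an integral domain. By the limit argument of (8), a non-zero element of $R$ is a non-zero function on $(0,1]^2$.

Substituting $z=z_v(t,s)$ turns $\hat f$ into a non-zero element $\varphi\in R$, whose coefficients are the values of $f_v$. It turns each $Q\in\mathcal Q$ into a polynomial $Q^v\in R[u]$.

At every point $(t,s)$, some non-zero $Q^v$ takes the value 0 at $u=\varphi(t,s)$. Otherwise all signs would be constant for $u$ near $\varphi(t,s)$, and the sign conditions would not define a graph. So the product of the non-zero $Q^v$, evaluated at $\varphi$, is zero in $R$. Since $R$ is a domain, some non-zero $Q^v=\sum_ia_iu^i$ satisfies $\sum_ia_i\varphi^i=0$.

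Let $\gamma$ be the leading coefficient of $\varphi$. Among the non-zero terms $a_i\varphi^i$, consider those with the greatest leading monomial, and let $I$ be their set of indices. Their leading terms cancel:
$$\sum_{i\in I}\operatorname{lc}(a_i)\,\gamma^i=0.$$
Each leading coefficient $\operatorname{lc}(a_i)$ is a non-zero sum of some of the coefficients of $Q$. Therefore $\gamma\in\Gamma$.

In particular, $|\gamma|>\eta>\|f-f^\eta\|$. So some $k$ in the support of $f^\eta$ contributes to the leading coefficient, and its cost is the greatest element of the support of $f_v$. ∎

**Proposition 2.** *Given a tame series $f$, one can compute a finite set $\mathcal F$ of finitely supported series with real algebraic values that has the following property. Whenever $v$ is admissible and $f_v$ has finite support, $f_v=f'_v$ for some $f'\in\mathcal F$.*

*Proof.* Consider the tree of all finite sequences $(\gamma_1,k_1),\dots,(\gamma_n,k_n)$, including the empty one, such that:

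- $(\gamma_i,k_i)\in\mathit{Top}\big(f-\sum_{i'<i}\gamma_{i'}\mathbf 1_{k_{i'}}\big)$ for all $i$;
- there are no indices $i<i'$ with $k_i\le k_{i'}$.

The children of a node are computable and finite in number, by Lemma 5. The tree has no infinite branch, by Dickson's lemma. By König's lemma it is finite, so we can construct it entirely. Let $\mathcal F$ consist of the series $\sum_i\gamma_i\mathbf 1_{k_i}$, one for each node.

Suppose that the support of $f_v$ has $n$ elements. Lemma 5 provides a pair $(\gamma_1,k_1)$ such that subtracting $\gamma_1\mathbf 1_{k_1}$ from $f$ removes exactly the greatest element from the support of the projection. Repeating this $n$ times gives a sequence that satisfies the first condition, with
$$f_v=\Big(\sum_i\gamma_i\mathbf 1_{k_i}\Big)_v\qquad\text{and}\qquad\mathit{cost}_v(k_1)>\dots>\mathit{cost}_v(k_n).$$
Since $k\le k'$ implies $\mathit{cost}_v(k)\le\mathit{cost}_v(k')$, the second condition holds too. The sequence is therefore a node of the tree. ∎

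### 6.5 Exact synthesis

**Theorem 3.** *For the programs of Definition 1, the synthesis problem is solvable for $\mathsf H$, for $\mathsf{VH}$, and for every threshold policy ending in $\mathsf V$. The set of secure valuations and settings is:*

1. *polyhedral for $\mathsf H$, $\mathsf V$, $\mathsf{VH}$ (timeout), $\mathsf{HV}$ (padding) and $\mathsf{VHV}$;*
2. *polyhedral for every policy ending in $\mathsf V$, if the program is jitter-free;*
3. *semialgebraic in all these cases.*

*Proof.* We use Lemma 2 throughout. Under $\mathsf H$, every admissible valuation is secure.

Under $\mathsf{VH}$, security means that $\mu_v$ vanishes on $[0,w_1]$. By Lemma 4, this holds iff $c_v=0$ or the least element of the support of $c_v$ exceeds $(w_1,0)$. On each polyhedron that Proposition 1 computes for $c$, this is a Boolean combination of linear conditions.

Under $\mathsf V$, the same condition must hold for all $w_1$. This means $c_v=0$, which Proposition 1 also handles.

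Now let the policy end in $\mathsf V$, with $r\ge1$. Then $[w_r,\infty)\subseteq\mathit{Obs}$, so security implies that $\mu_v$ vanishes on $(w_r,\infty)$. By Lemma 4, $c_v$ then has finite support. Compute the set $\mathcal F$ of Proposition 2 for $c$. For each $f'\in\mathcal F$, the series $c-f'$ is tame, so Proposition 1 computes the polyhedral set
$$\mathcal R_{f'}=\{v\text{ admissible}:c_v=f'_v\}.$$
These sets contain all secure valuations. Write $f'=\sum_i\gamma_i\mathbf 1_{k_i}$ and $(d_i,j_i)=\mathit{cost}_v(k_i)$. Each $d_i$ is a term and each $j_i$ is a constant. On $\mathcal R_{f'}$, equation (9) gives
$$\Phi_v(\tau)=\sum_i\gamma_i\,U^{*j_i}\big((-\infty,\tau-d_i]\big).\tag{10}$$

Each summand is a piecewise polynomial function of $(\tau-d_i)/\epsilon$, with finitely many pieces. The condition that (10) is zero on $\mathit{Obs}$ is therefore first-order definable. This proves item 3.

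If the program is jitter-free, all $j_i$ are 0. The condition then depends only on the order among 0, the $d_i$ and the thresholds, including equalities. Each such order defines a polyhedron, and it can be tested by computing with the algebraic numbers $\gamma_i$. This proves item 2.

For $\mathsf{HV}$, recall that $\mu_v$ has total mass 0. Security is thus equivalent to $\mu_v$ vanishing on $(w_1,\infty)$. Split $\mathcal R_{f'}$ according to which of the costs $(d_i,j_i)$ coincide. On each part we know which of them belong to the support of $c_v$. By Lemma 4, security is the conjunction of the linear inequalities $d_i+j_i\epsilon\le w_1$ for those costs.

Finally, security under $\mathsf{VHV}$ is the conjunction of the condition for $\mathsf{VH}$ at $w_1$ and the condition for $\mathsf{HV}$ at $w_2$. This completes item 1. ∎

In particular, the least sufficient padding time is a computable piecewise affine function of the parameters. It takes the value $+\infty$ where no padding suffices.

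Emptiness of a polyhedral set is decidable over the integers, the rationals and the reals. Emptiness of a semialgebraic set is decidable over the reals. Theorems 1 and 3 therefore give the following classification.

**Corollary 1.** *Consider either all programs with real valuations and settings, or jitter-free programs with integer or with rational valuations and settings. In each case, the emptiness problem for a threshold policy is decidable iff the policy ends in $\mathsf V$ or is one of $\mathsf H$ and $\mathsf{VH}$.*

*For the five policies in item 1 of Theorem 3, emptiness is decidable over all three domains, with or without jitter.*

**Remark 1.** Probabilities are essential to Theorem 3. A finite-state program can have private durations $\mathbb N\cup\{p\}$ and public durations $\mathbb N$. These two sets are equal exactly when $p\in\mathbb N$. So the valuations that are opaque in the set-based sense of [AS19] need not form a polyhedral set.

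## 7 Conclusion

We determined which threshold countermeasures can be tuned algorithmically to remove all timing leakage, in the settings of Corollary 1. Padding and timeouts each admit exact polyhedral synthesis for recursive probabilistic programs with jitter. Their combination has an undecidable emptiness problem, and so does every bucketing policy.

**Theory.** Our procedures terminate by Dickson's lemma, and we give no complexity bound. For policies such as $\mathsf{HHV}$ in the presence of jitter, we obtain a semialgebraic description but do not decide whether it contains an integer or rational point. Our undecidability proofs use edges without jitter. They leave open the restricted case where every edge has jitter.

**Applications.** We have not implemented the procedures. Natural next steps are attackers who make repeated queries to a server that keeps state between them, and the synthesis of valuations whose leakage is small but not zero.
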